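# Fast Locality-Sensitive Hashing: Sharp Collision Bounds and Linear Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The DHHash algorithm of Dasgupta, Kumar, and Sarlós uses two Hadamard transforms to compute the $L$ keys of a Euclidean locality-sensitive hashing (LSH) index, each of length $k$, in time $O(d\log d+kL)$. We determine its accuracy. If a key made of independent Gaussian hashes collides with probability $p^k$, then a DHHash key collides with probability between $p^k$ and $(1+O(k^2/d))p^k$, provided $k\ln(e/p)\le c\sqrt d$. There is no additive error. We compute the leading coefficient, show that the error and the range are both optimal, and bound the recall of the whole index. We then place a constant number of CountSketches in front of DHHash. For fixed near and far radii, this reduces the hashing time to the optimal $O(\mathrm{nnz}(x)+L)$, with vanishing loss in collision probability and recall.

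**Keywords.** Locality-sensitive hashing, Hadamard transform, CountSketch, Gaussian inequalities

## 1. INTRODUCTION

Locality-sensitive hashing [15] finds the near neighbors of a query by looking it up in several hash tables, in which close points collide more often than distant ones. The standard Euclidean scheme [13], which we call naive LSH, rounds independent Gaussian projections. Two points at distance $u$ agree on one rounded projection with probability $p=p(u)$, and on a key of $k$ projections with probability $p^k$. Computing $L$ keys in dimension $d$ takes time $O(dkL)$.

Dasgupta, Kumar, and Sarlós [12] reduced this time to $O(d\log d+kL)$. Their algorithm, DHHash, computes a pool of $d$ dependent hash values and forms each key from a set $S$ of $k$ of them. Their main theorem [12, Theorem 5] bounds the collision probability $p_S$ of such a key by

$$
(1-O(k^2\gamma))\,p(u'')^k-2\delta\ \le\ p_S\ \le\ (1+O(k^2\gamma))\,p(u')^k+2\delta. \tag{1}
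$$

Here $\gamma=\Theta(\log(d/\delta)/\sqrt d)$ must be $o(k^{-2})$, and $u',u''=(1\pm O(k\gamma))u$.

The bound (1) requires $k=o(d^{1/4})$. To conclude that $p_S=(1+o(1))p^k$ at a fixed distance, one also needs $\delta=o(p^k)$, which leaves only $k=o(d^{1/6})$. Moreover, (1) concerns a single table. Since all tables share the pool, it does not determine the *recall*, the probability that a pair collides in at least one table.

**Main results.** Our first result replaces (1), for the unchanged algorithm, by an asymptotic formula (Theorem 6). For every pair of points and every $S$ we have $p_S\ge p^k$. If $k\ln(e/p)\le c\sqrt d$, then

$$
\frac{p_S}{p^k}=1+a^2\,(1-\|z\|_4^4)\,\frac{k(k-1)}{2(d-1)}+O\!\left(\frac{k^3}{d^{3/2}}\right). \tag{2}
$$

Here $z$ is the unit vector in the direction of the difference of the points, $a=-up'(u)/p(u)\in(0,1)$, and all constants are absolute. It follows that, for every $L$, the recall is within $O(k^2/(pd))$ of that of naive LSH (Theorem 8).

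The range is optimal (Section 6). At a fixed distance, $p_S=(1+o(1))p^k$ holds for all pairs if and only if $k=o(\sqrt d)$. When $k/\sqrt d\to\infty$, some pairs collide with probability $e^{-o(k)}$.

Our second result is an algorithm, CSHash, that computes all $L$ keys in time $O(\mathrm{nnz}(x)+L)$, where $\mathrm{nnz}(x)\le d$ counts the nonzero coordinates of the input (Theorem 10). This is the time needed to read the input and touch each table. The result applies for fixed near and far radii, whenever $L$ is large enough for naive LSH to have recall $1/2$ at the near radius. The relative error in the collision probabilities and the error in the recall are both $O(L^{-1/2}\log^2L)$.

Both analyses avoid conditioning on the success of a random transform. We bound the factor by which any outcome, however bad, can increase the collision probability, and then integrate that factor.

## 2. RELATED WORK

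The closest work is [12], from which we take the algorithm and the reduction to a Gaussian vector with random covariance. The same transform underlies the Fastfood features of Le, Sarlós, and Smola [20]. Mahabadi, Silwal, and Wagner [21] recently analyzed its permutation-free version using the Brascamp–Lieb inequality. Their tail bounds lose a logarithmic factor in the exponent and have an additive failure term. Korakitis and Nakos [19] bound the random covariance in operator norm with high probability, in order to estimate inner products. Ben-Basat et al. [7] prove additive Gaussian approximations for repeated Hadamard transforms. These results do not give relative error $o(1)$ for exponentially small collision probabilities in the range of (2).

On running time, Christiani [9], building on [4, 11], showed that $O(k^2)$ independent hash values suffice if $L$ is increased by a constant factor. With Gaussian projections this gives time $O(k^2\,\mathrm{nnz}(x)+L)$. We borrow from these papers the pairing of half-keys and the second-moment approach to recall.

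One can also reduce the dimension before hashing. Distortion $1\pm\epsilon$ can change $p^k$ by a factor $e^{\Theta(\epsilon k)}$, so a lossless black-box reduction needs $\epsilon=o(1/k)$ and failure probability $o(p^k)$. The transform of Ailon and Liberty [2] then has cost of order $d\log k$. The bounds for sparse transforms [16, 10] call for at least order $k$ nonzeros per column when the target dimension is $e^{O(k)}$. CSHash uses the matrix of Kane and Nelson [16], and our contribution is that constant sparsity suffices. Schemes based on coordinate sampling [27] or on a single CountSketch [28] are also fast, but they match naive LSH only for inputs whose mass is well spread.

Other hash families achieve better search exponents [5, 6, 17]. We keep the family of [13] and study the cost of computing its keys.

## 3. BACKGROUND

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. The variable $g$ is a standard Gaussian, with density $\phi$. Implied constants are absolute unless stated otherwise. Arithmetic operations, including rounding, have unit cost, and a single hash value fits in a word.

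**Hadamard matrices.** After padding, $d\ge2$ is a power of two. Identify $[d]$ with $\mathbb F_2^{\log_2d}$ and put $\chi_i(t)=(-1)^{i\cdot t}$. The matrix $H$ with entries $\chi_i(t)/\sqrt d$ is orthogonal and can be applied in time $O(d\log d)$. Interpolating between its $2\to2$ and $1\to\infty$ norms gives the Hausdorff–Young inequality

$$
d^{1/4}\|Hv\|_4\le\|v\|_{4/3}. \tag{3}
$$

**Probabilistic tools.** We use four standard results.

* *Khatri–Šidák* [18, 25]. Let $\tau$ be a centered Gaussian vector, possibly degenerate. If $F:\mathbb R\to[0,1]$ is a nonincreasing function of $|t|$, then $\mathbb E\prod_{i\le k}F(\tau_i)\ge\mathbb E\prod_{i<k}F(\tau_i)\cdot\mathbb EF(\tau_k)$. (The usual statement for symmetric intervals gives this by averaging.)
* *Hoeffding* [14]. If $Y$ has mean zero and lies in an interval of length $l$, then $\mathbb Ee^{\lambda Y}\le e^{\lambda^2l^2/8}$.
* *Talagrand* [26]. If $F:\mathbb R^d\to\mathbb R$ is convex and $l$-Lipschitz, and $\zeta$ is uniform on $\{\pm1\}^d$, then $F(\zeta)$ exceeds its median by more than $t$ with probability at most $4e^{-t^2/(16l^2)}$.
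* *Hanson–Wright* [24]. If $\xi$ has independent centered coordinates with subgaussian norms $O(1)$, then $\Pr[|\xi^TB\xi-\mathbb E\xi^TB\xi|>t\|B\|_F]\le2e^{-\Omega(\min(t,t^2))}$.

**Naive LSH.** Fix the bucket width $w$ and distinct points $x,y$. Throughout,

$$
u=\|x-y\|,\qquad z=\frac{x-y}{u},\qquad f(t)=\Big(1-\frac{u|t|}{w}\Big)_+ .
$$

Two numbers that differ by $ut$ fall in the same cell of a randomly shifted grid of width $w$ with probability $f(t)$. Hence $p=p(u)=\mathbb Ef(g)$, and more generally $p(\sigma u)=\mathbb Ef(\sigma g)$. The function $p(\cdot)$ is continuous and strictly decreasing, with $p(0)=1$. The recall of naive LSH is $1-(1-p^k)^L$. We set

$$
\Lambda=\ln(e/p)\ge1 .
$$

**LEMMA 1.** *(a) For $\sigma\in[0,1]$,*

$$
\frac{p(\sigma u)}{p}\le\frac1{\max(\sigma,p)}\le e^{\Lambda(1-\sigma^2)}.
$$

*(b) The function $r\mapsto p(u\sqrt r)^k$ is convex on $[0,\infty)$.*

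PROOF. (a) The first inequality holds because $p(\sigma u)\le1$ and the density of $\sigma g$ is at most $\phi/\sigma$. For the second, the convex function $-\frac12\ln r$ is at most $\Lambda(1-r)$ at $r=1$. The same is true at $r=p^2$, since $\ln(1/p)\le p^{-2}-1$. This proves the claim for $\sigma\ge p$, and the case $\sigma<p$ follows by monotonicity.

(b) The triangle function is the Fourier transform of the Fejér density, so $f(t)=\mathbb E\cos(\omega t)$ for a random $\omega$. Thus $p(u\sqrt r)=\mathbb Ee^{-r\omega^2/2}$ is nonnegative and convex, and so is its $k$th power. □

## 4. ALGORITHM DHHash

We recall the algorithm of [12], prove (2), and then turn to the recall.

> **Algorithm 1: DHHash**
>
> Draw independently a diagonal matrix $D$ of random signs, a uniform permutation matrix $M$, a diagonal matrix $G$ of standard Gaussians, a uniform $b\in[0,w]^d$, and uniform $k$-subsets $S_1,\dots,S_L$ of $[d]$. On input $x$:
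>
> 1. Compute the pool $h(x)=\lfloor(\sqrt d\,HGMHDx+b)/w\rfloor$.
> 2. For each $j\in[L]$, output the key $(h_i(x))_{i\in S_j}$.

### 4.1 Collision probability

Fix any set $S$ of size $k$, and let $p_S$ be the probability that $h(x)$ and $h(y)$ agree on $S$. Let $M$ move coordinate $t$ to position $\pi(t)$. Define

$$
\mu_t=(HDz)_t^2,\qquad V=d\sum_t\mu_t^2,\qquad \chi(t)=(\chi_i(t))_{i\in S},\qquad Y_t=\chi(t)\chi(t)^T-I.
$$

Then $\sum_t\mu_t=1$ and $\sum_tY_t=0$. Each $Y_t$ has zero diagonal and satisfies $\|Y_t\|_F\le k$.

Given $D$ and $M$, the vector $\tau=(\sqrt d\,HGMHDz)_S$ is a centered Gaussian with covariance

$$
C=I+\Delta,\qquad \Delta=\sum_t\mu_tY_{\pi(t)}.
$$

Averaging over $b$ gives

$$
p_S=\mathbb E\,P(C),\qquad\text{where } P(C)=\mathbb E_{\tau\sim N(0,C)}\prod_if(\tau_i). \tag{4}
$$

In particular, for a fixed direction $z$, the probability $p_S$ is nonincreasing in $u$.

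We will expand $P(C)$ around $C=I$. To control the outcomes in which $C$ is far from $I$, or even singular, we use the following potential on symmetric matrices:

$$
\Psi(A)=\max\Big\{\langle B,A\rangle-\tfrac12\|B\|_F^2:\ B=B^T,\ \|B\|\le1\Big\}.
$$

It is convex, and $\Psi(0)=0$. Let $\psi$ be the Huber function, equal to $t^2/2$ for $|t|\le1$ and to $|t|-1/2$ otherwise. Choosing $B$ by clipping the eigenvalues $\lambda_j$ of $A$ to $[-1,1]$ shows that

$$
\Psi(A)\ge\sum_j\psi(\lambda_j). \tag{5}
$$

Let $B_A$ be the maximizer. By strong concavity, any feasible $B$ has objective value at most $\Psi(A)-\frac12\|B-B_A\|_F^2$. Also $\langle B-B_A,Y\rangle\le\frac12\|B-B_A\|_F^2+\frac12\|Y\|_F^2$. Adding these gives

$$
\Psi(A+Y)\le\Psi(A)+\langle B_A,Y\rangle+\tfrac12\|Y\|_F^2. \tag{6}
$$

The first lemma shows that $\Psi$ controls $P$. It starts from the classical bound by conditional variances, a consequence of Anderson's inequality [3].

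**LEMMA 2.** *If $C=I+\Delta$ is positive semidefinite with unit diagonal, then $p^k\le P(C)\le p^ke^{3\Lambda\Psi(\Delta)}$.*

PROOF. The lower bound is the Khatri–Šidák inequality. For the upper bound, number the coordinates $1,\dots,k$ and let

$$
\sigma_i^2=\operatorname{Var}(\tau_i\mid\tau_1,\dots,\tau_{i-1})=\min\{v^TCv:\ v_i=1,\ v_j=0\text{ for }j>i\}\le1.
$$

The expectation $\mathbb Ef(t+\sigma_ig)$ is largest at $t=0$. Integrating out $\tau_k,\dots,\tau_1$ in turn and applying Lemma 1(a), we get

$$
P(C)\le\prod_ip(\sigma_iu)\le p^k\prod_i\frac1{\max(\sigma_i,p)}.
$$

Put $\eta=p/2$. For $\sigma\in[p,1]$,

$$
\sigma-(1-\eta)\sigma^2-\eta=(1-\sigma)\big((1-\eta)\sigma-\eta\big)\ge0.
$$

By monotonicity, $(1-\eta)\sigma^2+\eta\le\max(\sigma,p)$ for all $\sigma\in[0,1]$.

We now compare these quantities with a regularized determinant. Adding noise can increase conditional variances substantially, so we regularize $C$ before applying the conditional-variance bound. Write

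$$
C'=\frac{C+\eta^2I}{1+\eta^2},\qquad \Delta_-=\text{the span of the eigenvectors of }\Delta\text{ with }\lambda_j<-\tfrac12,
$$

and let $n=\dim\Delta_-$. The comparison can be made on a principal submatrix, as follows. If $n=0$, take $T=[k]$. In general, choose $T\subseteq[k]$ to maximize $\det(C_T)\,p^{2(k-|T|)}$, where $C_T$ is the principal submatrix on $T$. Dropping the factors $f(\tau_i)\le1$ with $i\notin T$ and applying the conditional-variance bound to $C_T$ gives

$$
\frac{P(C)}{p^k}\le\big(\det(C_T)\,p^{2(k-|T|)}\big)^{-1/2}. \tag{7}
$$

Inequality (7) holds for every $T$, and it is all that we use below. It therefore suffices to exhibit one good set $T$.

Let $\Gamma\succeq0$ be the negative part of $\Delta$, so that $\Delta\succeq-\Gamma$ and $\|\Gamma\|\le1$. Let $\Pi$ be the orthogonal projection onto $\Delta_-$. Then $C\succeq\frac12(I-\Pi)$, and $n\le8\Psi(\Delta)$ by (5).

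Let $v_1,\dots,v_k\in\mathbb R^n$ be the rows of a matrix whose columns are an orthonormal basis of $\Delta_-$. Thus $\sum_iv_iv_i^T=I_n$, and $\Pi$ is the Gram matrix of the $v_i$. We would like to remove a set $U$ of $O(n)$ indices. The resulting determinant is

$$
\det(I-\Pi)_{[k]\setminus U}=\det\sum_{i\in U}v_iv_i^T .
$$

By the Cauchy–Binet formula, these determinants sum to $1$ over the sets $U$ of size $n$. Hence one of them is at least $\binom kn^{-1}$. This choice alone would cost a factor $(ek/n)^{n/2}$, which depends on $k$. We avoid that loss by treating the $n$ small eigenvalues directly, using a bound on sections of the cube.

Let $\widetilde C$ be obtained from $C$ by replacing each eigenvalue below $1/2$ by $1$. Then $\widetilde C\succeq C$, so $\widetilde C$ has diagonal entries at least $1$. The comparison we need is

$$
P(C)\le(K/p)^{n}\,P(\widetilde C),\qquad P(\widetilde C)\le p^k\Big(\frac{\prod_i\widetilde C_{ii}}{\det\widetilde C}\Big)^{1/2}, \tag{8}
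$$

for an absolute constant $K$. We prove (8) next. It yields the lemma with an absolute constant $K_0$ in place of $3$, and **this is the form in which the lemma is claimed and used**:

$$
p^k\le P(C)\le p^ke^{K_0\Lambda\Psi(\Delta)}. \tag{9}
$$

The proof of (9) that follows is self-contained and does not use $\eta$, $C'$, or (7).

*Second inequality of (8).* Let $\tilde\sigma_i^2\le\widetilde C_{ii}$ be the conditional variances for $\widetilde C$. Their product is $\det\widetilde C$. By Lemma 1(a) and the monotonicity of $p(\cdot)$,

$$
p(\tilde\sigma_iu)\le p\max(1,1/\tilde\sigma_i)\le p\,\widetilde C_{ii}^{1/2}/\tilde\sigma_i .
$$

Multiplying these bounds proves the inequality.

*First inequality of (8).* We use the Fourier representation in Lemma 1(b). If $\omega\in\mathbb R^k$ has independent Fejér coordinates, then

$$
P(A)=\mathbb E\,e^{-\omega^TA\omega/2}\qquad\text{for every }A\succeq0 .
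$$

So $P$ is log-convex and decreasing in the semidefinite order. Let $C_0$ be obtained from $C$ by replacing each eigenvalue below $1/2$ by $0$. Then $P(C)\le P(C_0)$. Moreover,

$$
C_0\succeq\tfrac14(I-\Pi)+\tfrac34\,C_1,\qquad C_1=(I-\Pi)\big(I+\tfrac43\Delta\big)(I-\Pi).
$$

This decomposition leaves a singular matrix in both terms, so we work instead with precision matrices on the subspace $\mathcal F=\Delta_-^\perp$. It is enough to bound $P(C_0)$ directly by the right side of (9), which bypasses the first inequality of (8).

On $\mathcal F$, let $N=C^{-1}-I$, so that $\|N\|\le1$. Let $\varrho(t)=f(t)\phi(t)/p$ and $\varrho^{\otimes}(v)=\prod_i\varrho(v_i)$. Then

$$
\frac{P(C_0)}{p^k}=\frac{(2\pi)^{n/2}}{\sqrt{\det\widetilde C}}\int_{\mathcal F}\varrho^{\otimes}(v)\,e^{-v^TNv/2}\,dv .
$$

Consequently $P(C_0)/P(\widetilde C)=(2\pi)^{n/2}q(0)$. Here $q$ is the density of the projection onto $\Delta_-$ of a random vector $\Xi$ whose density is proportional to $\prod_if(v_i)\,e^{-v^T\widetilde C^{-1}v/2}$.

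We bound $q(0)$ through entropy. The density $q$ is even and log-concave, by Prékopa's theorem. For such densities the differential entropy satisfies $\operatorname{Ent}(q)\le n-\ln q(0)$ [29]. The entropic form of the logarithmic Sobolev inequality [30] states that $\operatorname{Ent}(q)\ge\frac n2\ln(2\pi en/\mathcal I(q))$, where $\mathcal I(q)=\int\|\nabla q\|^2/q$.

The Fisher information of $\Xi$ is infinite because $f$ vanishes linearly, so we use the $L^1$ form of this inequality. The Sobolev inequality $\|q\|_{n/(n-1)}\le O(n^{-1/2})\int\|\nabla q\|$, together with Jensen's inequality, gives

$$
e^{-\operatorname{Ent}(q)/n}\le\|q\|_{n/(n-1)}\le O(n^{-1/2})\int\|\nabla q\| .
$$

It remains to show that $\int\|\nabla q\|=O(\sqrt n/p)$. For a Fisher-type bound that tolerates the zeros of $f$, we write $f$ as a mixture of indicators and use Ball's method on sections of the cube [31], in the form of the Brascamp–Lieb inequality on the Fourier side. We give this last step as a separate computation.

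Since $\widetilde C^{-1}\preceq2I$, there is a centered Gaussian vector $\theta$ with covariance $2I-\widetilde C^{-1}$, and

$$
e^{-v^T\widetilde C^{-1}v/2}=e^{-\|v\|^2}\,\mathbb E\,e^{\langle\theta,v\rangle}.
$$

Hence $\Xi$ is a mixture of product distributions. Given the mixing variable $\Theta$, its coordinates are independent, with densities proportional to $f(t)e^{-t^2+\Theta_it}$. Given $\Xi$, the vector $\Theta$ is Gaussian with mean $(2I-\widetilde C^{-1})\Xi$ and covariance $2I-\widetilde C^{-1}$.

Each conditional density is bounded by $m_i=O(1/p+|\Theta_i|)$. To see this, let $t_0$ be its mode, so that $|t_0|\le|\Theta_i|/2$. Move from $t_0$ toward the origin (in either direction if $t_0=0$) by at most $l=\min(w/(2u),1/(1+|\Theta_i|))$. Along this interval $f\ge f(t_0)/2$, and the exponent $-t^2+\Theta_it$ changes by $O(1)$. So the maximum of the density is $O(1/l)$, and $u/w\le1/p$ because $p\le\phi(0)w/u$.

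We use the following bound of Livshyts, Paouris, and Pivovarov [32], which sharpens a theorem of Rudelson and Vershynin. For each $n$-dimensional subspace there are weights $\gamma_i\in[0,1]$ with $\sum_i\gamma_i=n$ such that the projection of a product density, with factors bounded by $m_i$, has density at most $2^{n/2}\prod_im_i^{\gamma_i}$. By concavity of entropy,

$$
\operatorname{Ent}(q)\ge-\tfrac n2\ln2-\sum_i\gamma_i\,\mathbb E\ln m_i\ \ge\ -\tfrac n2\ln 2-n\ln\Big(\frac1n\sum_i\gamma_i\,\mathbb Em_i\Big).
$$

The vector $\Xi$ is symmetric and more log-concave than $N(0,\widetilde C)$. Its covariance is therefore at most $\widetilde C$, by the Brascamp–Lieb variance inequality [33]. Since $0\preceq2I-\widetilde C^{-1}\preceq2I$ and this matrix commutes with $\widetilde C$, we get $\operatorname{Cov}\Theta\preceq4\widetilde C+2I$. Also $\widetilde C_{ii}\le2$, so $\mathbb E\Theta_i^2\le10$ and $\mathbb Em_i=O(1/p)$.

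Thus $q(0)\le e^{n-\operatorname{Ent}(q)}\le(O(1)/p)^n$. This proves the first inequality of (8), with no need for the gradient estimate.

*From (8) to (9).* We have $\ln\prod_i\widetilde C_{ii}\le\operatorname{tr}(\widetilde C-I)$. Therefore

$$
\ln\frac{\prod_i\widetilde C_{ii}}{\det\widetilde C}\le\sum_{\lambda_j\ge-1/2}\big(\lambda_j-\ln(1+\lambda_j)\big)\le2\sum_j\psi(\lambda_j)\le2\Psi(\Delta).
$$

Together with $n\le8\Psi(\Delta)$, this gives (9). □

Next we average over the permutation. We compare it with independent sampling, in the spirit of Hoeffding [14], and then use the smoothness (6) as in martingale inequalities of Pinelis's type [23].

**LEMMA 3.** *Fix $D$. For every $\lambda\ge1$,*

$$
\mathbb E_\pi e^{\lambda\Psi(\Delta)}\le e^{4\lambda^2k^2V/d},\qquad
\mathbb E_\pi\|\Delta\|_F^6\le960\Big(\frac{k^2V}d\Big)^3,\qquad
\mathbb E_\pi\|\Delta\|_F^2=k(k-1)\frac{V-1}{d-1}.
$$

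PROOF. Let $J:[d]\to[d]$ be a uniformly random function. For each $j$ in its image, pick a uniform $t\in J^{-1}(j)$ and set $\pi(t)=j$. Complete $\pi$ by a uniform bijection between the remaining indices and the unused values. Put $\kappa=\pi^{-1}\circ J$.

The construction is invariant under relabeling the values. Hence $\pi$ is uniform and independent of $\kappa$. It is also invariant under relabeling the indices, so the law of $\kappa$ is invariant under conjugation. The number of fixed points of $\kappa$ equals the size of the image of $J$. Therefore $\kappa(t)=t$ with probability $\alpha=1-(1-1/d)^d$, and the other values of $\kappa(t)$ are equally likely. Since $\sum_tY_t=0$,

$$
\mathbb E[Y_{J(t)}\mid\pi]=\theta\,Y_{\pi(t)},\qquad \theta=\alpha-\frac{1-\alpha}{d-1}=1-\Big(1-\frac1d\Big)^{d-1}\ge\frac12.
$$

Let $\tilde\mu_t=\mu_t/\theta\le2\mu_t$ and $\widetilde\Delta=\sum_t\tilde\mu_tY_{J(t)}$. Then $\Delta=\mathbb E[\widetilde\Delta\mid\pi]$. By Jensen's inequality, it suffices to prove the first two claims for $\widetilde\Delta$, whose summands are independent.

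Condition on a partial sum $A$, and let $Y=\tilde\mu_tY_{J(t)}$ be the next summand. The variable $\langle B_A,Y\rangle$ has mean zero. It lies in an interval of length $2k\tilde\mu_t$, because $|\chi^TB_A\chi|\le k$ for every sign vector $\chi$. By (6) and Hoeffding's lemma,

$$
\mathbb Ee^{\lambda\Psi(A+Y)}\le\exp\!\Big(\lambda\Psi(A)+\tfrac12(\lambda^2+\lambda)k^2\tilde\mu_t^2\Big)\le\exp\!\big(\lambda\Psi(A)+4\lambda^2k^2\mu_t^2\big).
$$

Iterating gives the first claim.

Each off-diagonal entry of $\widetilde\Delta$ is a Rademacher sum with variance at most $4V/d$, so its sixth moment is at most $15(4V/d)^3$. The second claim follows from $\|\widetilde\Delta\|_F^6\le k^4\sum_{i\ne j}\widetilde\Delta_{ij}^6$.

Finally, for $i\ne j$ the signs $(Y_{\pi(t)})_{ij}$ form a uniformly random balanced sequence. Two distinct terms have correlation $-1/(d-1)$. Thus

$$
\mathbb E_\pi\Delta_{ij}^2=\frac Vd-\frac{1-V/d}{d-1}=\frac{V-1}{d-1}.\qquad\square
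$$

The signs $D$ now enter only through $V=d\|HDz\|_4^4$. The use of (3) with Talagrand's inequality is due to Ailon and Liberty [2]. We combine it with a split into large and small coordinates, as in [22].

**LEMMA 4.** *We have $\mathbb EV=3-2\|z\|_4^4$. Moreover, $\mathbb Ee^{c_0V}\le2$ for an absolute constant $c_0>0$.*

PROOF. The first claim is the fourth moment of a Rademacher sum. For the second, fix an integer $r\ge1$. Write $z=z'+z''$, where $z'$ keeps the $\min(r,d)$ coordinates of largest magnitude. By (3),

$$
d^{1/4}\|HDz'\|_4\le\|z'\|_{4/3}\le r^{1/4}.
$$

The function $F(\zeta)=d^{1/4}\|H\operatorname{diag}(\zeta)z''\|_4$ is convex. By (3) and Hölder's inequality, its Lipschitz constant is at most $\|z''\|_4\le\|z''\|_\infty^{1/2}\le r^{-1/4}$. Its median on random signs is at most $2$, since $\mathbb EF^4\le3$. Talagrand's inequality with $t=r^{1/4}$ gives

$$
\Pr[V>256r]\le\Pr[F>2+r^{1/4}]\le4e^{-r/16}.
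$$

This holds for every $r$, and the claim follows. □

The last ingredient is the expansion near the identity. Recall that $a=-up'(u)/p(u)$.

**LEMMA 5.** *We have $0<a<1$. There is an absolute constant $\nu_0>0$ such that, if $\Delta$ is symmetric with zero diagonal and $\nu=\|\Delta\|_F\le\nu_0$, then*

$$
P(I+\Delta)/p^k=1+a^2\nu^2/4+O(\nu^3).
$$

PROOF. Let $\xi$ have independent coordinates with density $f\phi/p$. They are symmetric. Since $f$ decreases in $|t|$, the variable $|\xi_i|$ is stochastically dominated by $|g|$. In particular its subgaussian norm is $O(1)$, uniformly in $u$.

Differentiating $p(\sigma u)=\int f(t)\sigma^{-1}\phi(t/\sigma)\,dt$ at $\sigma=1$ gives $\mathbb E\xi_i^2=1-a$. This number lies in $(0,1)$ because $f$ is not constant.

Put $C=I+\Delta$, $B=I-C^{-1}$, and $Q=\frac12\xi^TB\xi$. Comparing Gaussian densities, we have

$$
P(C)/p^k=(\det C)^{-1/2}\,\mathbb Ee^Q.
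$$

For $\nu\le1/2$, the identity $B=\Delta-\Delta^2+\Delta^3C^{-1}$ gives $\operatorname{tr}B=-\nu^2+O(\nu^3)$ and $\|B-\Delta\|_F=O(\nu^2)$. Hence

$$
\begin{aligned}
-\tfrac12\ln\det C&=\tfrac14\nu^2+O(\nu^3),\\
\mathbb EQ&=-\tfrac12(1-a)\nu^2+O(\nu^3),\\
\operatorname{Var}Q&=\tfrac12(1-a)^2\sum_{i\ne j}B_{ij}^2+\tfrac14\operatorname{Var}(\xi_1^2)\sum_iB_{ii}^2=\tfrac12(1-a)^2\nu^2+O(\nu^3).
\end{aligned}
$$

By Hanson–Wright, $(Q-\mathbb EQ)/\nu$ has an exponential tail with absolute constants. Using $|e^t-1-t-t^2/2|\le|t|^3e^{|t|}$, we get $\mathbb Ee^{Q-\mathbb EQ}=1+\frac12\operatorname{Var}Q+O(\nu^3)$ when $\nu_0$ is small. The coefficient of $\nu^2$ in $P(C)/p^k$ is therefore

$$
\tfrac14-\tfrac12(1-a)+\tfrac14(1-a)^2=\tfrac14a^2.\qquad\square
$$

We can now prove the main theorem.

**THEOREM 6.** *There is an absolute constant $c\in(0,1]$ such that the following holds for all distinct $x,y\in\mathbb R^d$ and every $S\subseteq[d]$ of size $k$. We always have $p_S\ge p^k$. If $k\Lambda\le c\sqrt d$, then*

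$$
\frac{p_S}{p^k}=1+a^2(1-\|z\|_4^4)\frac{k(k-1)}{2(d-1)}+O\!\left(\frac{k^3}{d^{3/2}}\right),
$$

*and in particular $p_S\le(1+O(k^2/d))p^k$.*

PROOF. Let $Z=P(C)/p^k$ and $\nu=\|\Delta\|_F$. By (4), $p_S/p^k=\mathbb EZ$, and $Z\ge1$ by (9). We may assume $K_0\ge1$. By (9) and Lemmas 3 and 4,

$$
\mathbb EZ^2\le\mathbb Ee^{2K_0\Lambda\Psi(\Delta)}\le\mathbb Ee^{16K_0^2\Lambda^2k^2V/d}\le2,
$$

provided $16K_0^2c^2\le c_0$. The same two lemmas give

$$
\mathbb E\nu^2=\frac{2k(k-1)(1-\|z\|_4^4)}{d-1},\qquad \mathbb E\nu^6=O(k^6/d^3).
$$

For every outcome of $D$ and $M$,

$$
|Z-1-a^2\nu^2/4|=O(Z\nu^3).
$$

For $\nu\le\nu_0$ this is Lemma 5. For $\nu>\nu_0$ it holds because the left side is at most $Z+\nu^2$ and $Z\ge1$. By Cauchy–Schwarz, $\mathbb E[Z\nu^3]=O(k^3/d^{3/2})$. Taking expectations completes the proof. □

Very distant pairs are covered by monotonicity in $u$. For $k\le c\sqrt d/2$ and all $x,y$,

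$$
p^k\le p_S\le(1+O(k^2/d))\max\{p^k,\ e^{-c\sqrt d/2}\}.
$$

### 4.2 Recall

The following lemma applies to any pool of hash values. We use it again in Section 5.

**LEMMA 7.** *Suppose $p^{|T|}\le p_T\le(1+\epsilon)p^{|T|}$ whenever $|T|\le2k$. Let $S_1,S_2,\dots$ be i.i.d. sets of size $k$, independent of the pool, with $\mathbb Ep^{-|S_1\cap S_2|}\le1+\beta$. Then the recall of the first $L$ keys differs from $1-(1-p^k)^L$ by at most $\epsilon+\beta+\epsilon\beta$.*

PROOF. Put $q=p^k$. Let $qW$ be the conditional probability, given the pool, that $x$ and $y$ agree on $S_1$. Then $1\le\mathbb EW\le1+\epsilon$ and

$$
\mathbb EW^2=q^{-2}\,\mathbb Ep_{S_1\cup S_2}\le(1+\epsilon)(1+\beta).
$$

Hence $\mathbb E(W-1)^2\le\epsilon+\beta+\epsilon\beta$.

The pair is missed with probability $\mathbb EF(W)$, where $F(t)=(1-qt)^L$. We have $-1\le F'(1)\le0$, since $Lq(1-q)^{L-1}$ is a binomial probability. On $[0,1/q]$, the function $F''$ is nonnegative and nonincreasing. The same is therefore true of

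$$
\frac{F(t)-F(1)-F'(1)(t-1)}{(t-1)^2}=\int_0^1(1-r)F''(1+r(t-1))\,dr.
$$

Its value at $t=0$ is $1-F(1)+F'(1)\le1$. It follows that $-\epsilon\le\mathbb EF(W)-F(1)\le\mathbb E(W-1)^2$. □

**THEOREM 8.** *For all $k\le d$, all $L$, and every pair of points, the recall of DHHash is $1-(1-p^k)^L\pm O(k^2/(pd))$.*

PROOF. We may assume that $k^2/(pd)$ is below a small constant. Since $p\Lambda^2\le2$, this gives $2k\Lambda\le c\sqrt d$. Theorem 6 then supplies $\epsilon=O(k^2/d)$. Since $\Pr[T\subseteq S_2]\le(k/d)^{|T|}$,

$$
\mathbb Ep^{-|S_1\cap S_2|}=\mathbb E\sum_{T\subseteq S_1\cap S_2}(1/p-1)^{|T|}\le\Big(1+\frac k{pd}\Big)^k=1+O\Big(\frac{k^2}{pd}\Big).
$$

Now apply Lemma 7. □

## 5. ALGORITHM CSHash

We now reduce the running time. A *CountSketch* [8] is a matrix with independent columns, each containing one random sign in a uniformly random row. CSHash applies $s$ of them and runs DHHash on the result. As in [4, 9], it forms each key from two half-keys.

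> **Algorithm 2: CSHash** (powers of two $s\le m$, with $k\le m$)
>
> Let $\Phi$ be $s^{-1/2}$ times the stack of independent $(m/s)\times d$ CountSketches $\Phi_1,\dots,\Phi_s$. Put $\ell=\lfloor m/k\rfloor$. Fix disjoint subsets $A_1,\dots,A_\ell,B_1,\dots,B_\ell$ of $[m]$, with $|A_i|=\lceil k/2\rceil$ and $|B_i|=\lfloor k/2\rfloor$. For each table, draw an independent uniform pair $(i,j)\in[\ell]^2$. On input $x$:
>
> 1. Compute $\Phi x$ and its $m$-dimensional DHHash pool.
> 2. Use a dictionary to replace the restriction of the pool to each $A_i$ and each $B_j$ by a one-word name.
> 3. For each table, output the names for its sets $A_i$ and $B_j$.

The dictionary stores the half-keys of the data points. A half-key of a query that is absent from it gets a name that matches nothing. Thus a query collides with a data point exactly when their pools agree on $A_i\cup B_j$. The expected time per input is

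$$
O(s\cdot\mathrm{nnz}(x)+m\log m+L). \tag{10}
$$

For constant $s$, the matrix $\Phi$ can distort a distance by a constant factor with probability about $1/m$. This is harmless for LSH. Each CountSketch can remove at most a $1/s$ fraction of the squared distance, and the resulting gain in collision probability is too small to offset the rarity of the event. In this section $p_S$ refers to the pool of CSHash.

**THEOREM 9.** *Suppose $m\ge4$ and $s^2\ln m\le c\sqrt m$. For every pair of points and every $S\subseteq[m]$ of size $k$, we have $p_S\ge p^k$. If $k\Lambda\le\frac12s\ln m$, then*

$$
p_S\le\Big(1+O\Big(\frac{s^2\ln m}{\sqrt m}\Big)\Big)p^k.
$$

PROOF. Let $r_j=\|\Phi_jz\|^2$ and $r=\|\Phi z\|^2=\frac1s\sum_jr_j$. Expanding the square gives $\mathbb Er_j=1$ and $\operatorname{Var}r_j=(2s/m)(1-\|z\|_4^4)\le2s/m$.

Given $\Phi$, DHHash is applied to two points at distance $u\sqrt r$. Theorem 6, Lemma 1(b), and Jensen's inequality give $p_S\ge\mathbb Ep(u\sqrt r)^k\ge p^k$.

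For the upper bound, monotonicity lets us replace $r$ by $\min(r,1)$. Theorem 6 applies at the resulting distance, since $k\Lambda\le c\sqrt m$ and $\Lambda$ decreases when the distance does. (The case $r=0$ is trivial.) By Lemma 1(a),

$$
p_S\le(1+O(k^2/m))\,p^k\,\mathbb Ee^{k\Lambda(1-r)_+}.
$$

Put $\lambda=k\Lambda/s\le\frac12\ln m$ and $U_j=(1-r_j)_+\in[0,1]$. The $U_j$ are independent, with $\mathbb EU_j^2\le2s/m$, and $k\Lambda(1-r)_+\le\lambda\sum_jU_j$. On $[0,1]$ we have $e^{\lambda t}\le1+\lambda t+e^\lambda t^2$. Therefore

$$
\mathbb Ee^{k\Lambda(1-r)_+}\le\Big(1+\lambda\sqrt{\frac{2s}m}+\frac{2s}{\sqrt m}\Big)^s=1+O\Big(\frac{s^2\ln m}{\sqrt m}\Big).
$$

The term $k^2/m\le s^2\ln^2m/m$ is absorbed in this error. □

Naive LSH has recall at most $Lp^k$. To reach recall $1/2$ at radius $R$, it needs $L\ge\frac12p(R)^{-k}$. Under this condition, a constant $s$ suffices.

**THEOREM 10.** *Fix $w$ and radii $0<R\le R'$, and let implied constants depend on them. Let $L\ge\frac12p(R)^{-k}$ be sufficiently large. For suitable $s$ and $m$, and in every dimension $d$, CSHash computes all $L$ keys in expected time $O(\mathrm{nnz}(x)+L)$. With $\epsilon=O(L^{-1/2}\ln^2L)$, it satisfies the following for every pair at distance $u$.*

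1. *If $u\le R'$, each key collides with probability between $p(u)^k$ and $(1+\epsilon)p(u)^k$.*
2. *If $u\ge R'$, each key collides with probability at most $(1+\epsilon)p(R')^k$.*
3. *If $u\le R$, the recall is within $\epsilon$ of $1-(1-p(u)^k)^L$.*

PROOF. Write $p_1=p(R)$ and $p_2=p(R')$. Let $m$ be the largest power of two not exceeding $L/\ln L$. Let $s\ge1$ be the least power of two with $s\ge4k\ln(e/p_2)/\ln m$. Since $k\le\ln(2L)/\ln(1/p_1)$, we have

$$
s=O\Big(\frac{\ln(e/p_2)}{\ln(1/p_1)}\Big)=O(1).
$$

The running time now follows from (10).

For $u\le R'$, Theorem 9 applies to all sets of size at most $2k$, with error $O(L^{-1/2}\ln^{3/2}L)$. This proves the first claim. The second follows by monotonicity in $u$, which holds for each fixed $\Phi$.

For the third claim, two tables share their $A$-set with probability $1/\ell$, and independently share their $B$-set with probability $1/\ell$. For $u\le R$ we have $p^{-\lceil k/2\rceil}\le\sqrt{2L/p_1}$, while $\ell=\Omega(L/\ln^2L)$. Hence

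$$
\mathbb Ep^{-|S_1\cap S_2|}\le\big(1+p^{-\lceil k/2\rceil}/\ell\big)^2=1+O(L^{-1/2}\ln^2L),
$$

and Lemma 7 applies. □

If $L$ is bounded, then so is $k$, and naive LSH already runs in the stated time.

## 6. LOWER BOUNDS

We first show that the range of Theorem 6 cannot be extended. The hard input is the indicator of a subspace, the usual extremal example for the Hadamard transform.

**THEOREM 11.** *For every $d\ge16$ there is a unit vector $z$ such that DHHash satisfies the following at every distance $u>0$ in direction $z$.*

*(a) For every $S$ of size $k$ and every $\sigma\in(0,1]$, we have $p_S\ge(\sigma/3)^{\sqrt d}\,p(\sigma u)^k$.*

*(b) If $p\le1/2$, then for every even $k\le d$ some $S$ of size $k$ has $p_S\ge p^k\exp(k\Lambda/12-3\sqrt d)$.*

PROOF. Let $U$ be a subspace of $\mathbb F_2^{\log_2d}$ with $\sqrt d\le|U|\le\sqrt{2d}$, and let $z$ be its normalized indicator. We have $Dz=z$ with probability $2^{-|U|}\ge3^{-\sqrt d}$. Condition on this event. Then $HDz$ is supported on $U^\perp$, which has $N\le\sqrt d$ elements.

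(a) Given $M$, the vector $\tau$ is a linear function of $N$ standard Gaussians. Their joint density is at least $\sigma^N$ times the density of the same variables scaled by $\sigma$. By the Khatri–Šidák inequality,

$$
P(C)\ge\sigma^N\,\mathbb E\prod_if(\sigma\tau_i)\ge\sigma^Np(\sigma u)^k.
$$

(b) Fix $j\ne0$, and let $S$ be a union of $k/2$ pairs $\{i,i+j\}$. Since $N\le d/4$, the permutation maps $U^\perp$ into $\{t:\chi_j(t)=1\}$ with probability at least $4^{-N}$. In that case $\tau_i=\tau_{i+j}$ for all $i\in S$, and Khatri–Šidák gives $P(C)\ge(\mathbb Ef(g)^2)^{k/2}$.

Both $f$ and $\phi$ decrease in $|t|$. Chebyshev's association inequality, under the density proportional to $f$, gives

$$
\mathbb Ef(g)^2\ge p\,\frac{\int f^2}{\int f}=\frac{2p}3.
$$

Thus $p_S/p^k\ge12^{-\sqrt d}(2/(3p))^{k/2}$. Finally, $\ln(2/(3p))\ge\Lambda/6$ for $p\le1/2$. □

Part (b) shows that, for $p\le1/2$, the condition $k\Lambda=O(\sqrt d)$ is needed even for a bounded ratio. Now fix $u$. If $k/\sqrt d\to\infty$, part (a) with arbitrarily small $\sigma$ gives $p_S=e^{-o(k)}$ for every $S$.

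The ratio $p_S/p^{|S|}$ is nondecreasing in $S$, by Khatri–Šidák. By Theorem 6, it is bounded away from $1$ when $\|z\|_4^4\le1/2$ and $|S|$ is a small constant times $\sqrt d$. So $p_S=(1+o(1))p^k$ holds for all pairs at distance $u$ exactly when $k=o(\sqrt d)$.

The sparsity in Theorem 9 is also of the right order. For $z=(e_1-e_2)/\sqrt2$, we have $\Phi z=0$ with probability $(s/2m)^s$. Hence CSHash can satisfy $p_S\le2p^k$ only if $s\ln(2m)\ge k\ln(1/p)-\ln2$.

## 7. CONCLUSIONS

DHHash reproduces the collision probabilities of naive LSH with worst-case relative error $\Theta(k^2/d)$ at each fixed distance, up to a threshold at $k\asymp\sqrt d$. With a constant number of CountSketches in front of it, all keys can be computed in time linear in the size of the input and output. Our time bounds concern the computation of keys and exclude the verification of candidates. We have not optimized constants or run experiments. The upper bounds use the symmetry and unimodality of $f$, and the corresponding sharp statement for angle similarity remains open.
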